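# A short proof that finite-range isotropic covariograms have nonnegative summable Fourier-Bessel coefficients

Claude

*Autonomous unpublished manuscript*

Gorsich and Genton (2004) expand an isotropic covariogram in a Bessel basis whose nodes are the zeros of $J_{(d-2)/2}$. Their main theorem says that the coefficients are nonnegative and summable when the covariogram is continuous, positive definite in $\mathbb{R}^d$, and has a finite range not exceeding the largest lag. We prove this theorem, for every $d\ge1$, by integrating the expansion against a rescaled square of the covariogram itself. The argument uses no asymptotics of Bessel functions, no pointwise convergence theory and no complex analysis. Its two ingredients are classical, and both are proved here. It also shows that the coefficients add up to the variance and that the series converges uniformly to the covariogram on the lag interval.

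*Keywords:* compact support, Fourier-Bessel series, Parseval's identity, positive definiteness, spectral density.

## 1. Introduction

Kriging requires a covariogram that is positive definite. Shapiro and Botha (1991) obtained one without a parametric model by fitting a nonnegative combination of the Bessel kernels that appear in the spectral representation of Schoenberg (1938) and Yaglom (1957). Gorsich and Genton (2004) proposed placing the frequencies, or nodes, of these kernels at the zeros of a Bessel function. Their Theorem 1 justifies the choice: a valid covariogram with a finite range then has nonnegative coefficients with a finite sum.

The sign of the coefficients is the easy part, since each is a positive multiple of a value of the spectral density. The difficulty is the sum, because integrability of a density does not by itself control its values on a discrete set. Gorsich and Genton (2004) appeal to the uniform convergence theory of Fourier-Bessel series, replace the nodes and normalizing constants by asymptotic approximations, and let the lag interval grow until the series becomes an integral. We know of no other published proof of their theorem as such. Summability can, however, be deduced from the quadrature formula of Frappier and Olivier (1993) and Grozev and Rahman (1995), which applies because the spectral density is an integrable entire function of exponential type. That route moves the difficulty into the quadrature formula and the function theory behind it.

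Our proof keeps the lag interval fixed and obtains summability from one inequality. The device is an old one: a series with nonnegative coefficients is tested against an approximate identity whose coefficients are also nonnegative. It belongs to the theorems of Paley (1932) and Wiener on Fourier series with positive coefficients, and appears for Fourier integrals in Stein and Weiss (1971, Chapter I). The closest work in method is on analogues of these theorems, by Mhaskar and Tikhonov (2012) for Jacobi series and by Kanjin (2013) for Laguerre and disk polynomial expansions. Our contribution is to notice that in the present problem the approximate identity comes for free. The rescaled square of the covariogram is again a covariogram with a finite range, so the easy half of the theorem applies to it, and this yields the other half.

Section 2 fixes the notation and recalls that spectral densities are nonnegative. Section 3 introduces the orthogonal basis. The theorem is stated and discussed in Section 4, and Section 5 checks it on an example. All proofs are in the appendix.

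## 2. Valid isotropic covariograms

Let $d\ge1$ be an integer and $v=(d-2)/2$. Define

$$
\Omega_d(x)=\Gamma(v+1)(2/x)^vJ_v(x),\qquad \Omega_d(0)=1, \tag{1}
$$

where $J_v$ is the Bessel function of the first kind. Equivalently, $\Omega_d(\|\mathbf{x}\|)$ is the average of $\cos(\mathbf{w}^T\mathbf{x})$ over the unit vectors $\mathbf{w}\in\mathbb{R}^d$. Thus $\Omega_d$ extends to a smooth even function with $|\Omega_d|\le1$. For $y(h)=\Omega_d(th)$, Bessel's equation reads

$$
\big(h^{d-1}y'(h)\big)'=-t^2h^{d-1}y(h). \tag{2}
$$

Nothing else about Bessel functions enters the proofs.

As in Gorsich and Genton (2004, Section 2), a real function $c(h)$, $h\ge0$, is a *valid covariogram in* $\mathbb{R}^d$ if $c(\|\mathbf{x}\|)$ is the Fourier transform of a finite nonnegative measure on $\mathbb{R}^d$. By Bochner's theorem, this means that $c(\|\mathbf{x}\|)$ is continuous and positive definite. It follows that $|c(h)|\le c(0)$, and that $c(kh)$ is valid for every $k>0$. A product of valid covariograms is valid, its measure being the convolution of the two measures. Each kernel $\Omega_d(th)$ is valid as well.

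The first ingredient is the familiar fact that a spectral density is nonnegative.

**Lemma 1.** *If $g$ is a valid covariogram in $\mathbb{R}^d$ and $\int_0^\infty h^{d-1}|g(h)|\,dh<\infty$, then*

$$
\int_0^\infty g(h)\,\Omega_d(th)\,h^{d-1}\,dh\ge0\qquad\text{for all } t\ge0. \tag{3}
$$

## 3. Bessel nodes and the orthogonal basis

Let $t_1<t_2<\cdots$ be the positive zeros of $J_v$, and write $\varphi_j(h)=\Omega_d(t_jh)$. Let $H$ be the real Hilbert space $L^2((0,1),h^{d-1}dh)$, with inner product

$$
\langle f,g\rangle=\int_0^1f(h)g(h)h^{d-1}\,dh. \tag{4}
$$

The second ingredient is the classical completeness of the Fourier-Bessel system.

**Lemma 2.** *The functions $\varphi_1,\varphi_2,\ldots$ form an orthogonal basis of $H$.*

This lemma concerns mean square convergence only. It gives no information at the single lag $h=0$, where the series reduces to the sum of its coefficients.

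On a lag interval $[0,h_{\max}]$, the coefficients of a covariogram $c$ are therefore

$$
p_j=\frac{1}{\langle\varphi_j,\varphi_j\rangle}\int_0^1c(h_{\max}h)\,\varphi_j(h)\,h^{d-1}\,dh. \tag{5}
$$

These are the coefficients of Gorsich and Genton (2004). Indeed, take $h_{\max}=1$ as they do. Multiplication by $h^v$ maps $H$ isometrically onto $L^2((0,1),h\,dh)$, and it turns $c=\sum_jp_j\varphi_j$ into their Fourier-Bessel series

$$
\frac{h^vc(h)}{2^v\Gamma(v+1)}=\sum_{j=1}^\infty\frac{p_j}{t_j^v}J_v(t_jh). \tag{6}
$$

## 4. Positivity and summability of the coefficients

The following statement contains Theorem 1 of Gorsich and Genton (2004).

**Theorem 1.** *Suppose that $c$ is a valid covariogram in $\mathbb{R}^d$, $d\ge1$, that vanishes for $h\ge a$, and let $0<a\le h_{\max}<\infty$. Then the coefficients (5) satisfy*

$$
p_j\ge0\ \text{ for all } j,\qquad\sum_{j=1}^\infty p_j=c(0)<\infty. \tag{7}
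$$

*Moreover, with absolute and uniform convergence,*

$$
c(h)=\sum_{j=1}^\infty p_j\,\Omega_d(t_jh/h_{\max}),\qquad0\le h\le h_{\max}. \tag{8}
$$

No differentiability or bounded variation is assumed, and $a=h_{\max}$ is allowed. A covariogram valid in $\mathbb{R}^d$ is valid in $\mathbb{R}^r$ for $r\le d$, so the theorem also applies to its expansion in $\Omega_r$, with the zeros of $J_{(r-2)/2}$ as nodes. Adding a nugget effect changes $c$ only at the origin. The coefficients are then unchanged, and their sum is $c(0+)$.

The theorem gives the exact error of truncating the series. The tail of (8) is bounded in absolute value by $\sum_{j>n}p_j$, with equality at $h=0$. Hence

$$
\max_{0\le h\le h_{\max}}\Big|c(h)-\sum_{j=1}^np_j\,\Omega_d(t_jh/h_{\max})\Big|=c(0)-\sum_{j=1}^np_j. \tag{9}
$$

The identity (8) does not in general extend to all lags. For $d=1$ we have $\Omega_1(x)=\cos x$ and $t_j=(j-\frac12)\pi$, so the series equals $-c(0)$ at $h=2h_{\max}$.

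## 5. A worked example

The covariogram $c(h)=(1-h)^2$ for $h\le1$, and $c(h)=0$ otherwise, is valid in $\mathbb{R}^3$ and is one of the test cases of Gorsich and Genton (2004). Take $d=3$ and $h_{\max}=1$, so that $\Omega_3(x)=\sin(x)/x$ and $t_j=j\pi$. Integration by parts gives

$$
p_j=2j\pi\int_0^1h(1-h)^2\sin(j\pi h)\,dh=\frac{8+4(-1)^j}{j^2\pi^2}. \tag{10}
$$

These numbers are positive, and their sum is $\frac86-\frac4{12}=1=c(0)$, in agreement with (7). By (9), the largest error on $[0,1]$ with $n$ nodes is asymptotic to $8/(\pi^2n)$.

## 6. Conclusions

For a valid covariogram whose range lies within the lag interval, both assertions of the theorem of Gorsich and Genton (2004) come from the nonnegativity of spectral densities. Applied to $c(h)$, it gives the sign of the coefficients. Applied to $c(kh)^2$ and combined with Parseval's identity, it bounds their sum. Uniform convergence is then a consequence of the argument and need not be imported into it.

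## Appendix

**Proof of Theorem 1:** Rescale the lags so that $h_{\max}=1$. We may assume $c(0)>0$, since otherwise $c=0$. For $k=1,2,\ldots$, set

$$
g_k(h)=\frac{c(kh)^2}{\int_0^1c(ks)^2s^{d-1}\,ds}. \tag{11}
$$

Then $g_k(h)h^{d-1}$ is a probability density on $[0,1/k]$. Both $c$ and $g_k$ are valid covariograms that vanish for $h\ge1$, so Lemma 1 gives $p_j\ge0$ and $\langle\varphi_j,g_k\rangle\ge0$.

By Lemma 2, $c=\sum_jp_j\varphi_j$ in $H$. Taking the inner product with $g_k$, we get, for every $n$,

$$
\sum_{j=1}^np_j\langle\varphi_j,g_k\rangle\le\sum_{j=1}^\infty p_j\langle\varphi_j,g_k\rangle=\langle c,g_k\rangle\le c(0). \tag{12}
$$

As $k\to\infty$, the average $\langle\varphi_j,g_k\rangle$ tends to $\varphi_j(0)=1$. Hence $\sum_{j=1}^np_j\le c(0)$ for every $n$.

Since $|\varphi_j|\le1$, the series $\sum_jp_j\varphi_j$ converges absolutely and uniformly. Its sum is continuous and equals the continuous function $c$ in $H$, hence at every point of $[0,1]$. This proves (8), and setting $h=0$ completes (7). □

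The two lemmas are standard. We include proofs, by the usual methods, to make the argument self-contained.

**Proof of Lemma 1:** The function $K(\mathbf{x})=g(\|\mathbf{x}\|)\,\Omega_d(t\|\mathbf{x}\|)$ is continuous, positive definite and integrable on $\mathbb{R}^d$. Let $Q=[0,L]^d$. The double integral below is a limit of Riemann sums that are nonnegative by positive definiteness, so

$$
0\le\frac1{L^d}\int_Q\int_QK(\mathbf{x}-\mathbf{z})\,d\mathbf{x}\,d\mathbf{z}=\int_{\mathbb{R}^d}K(\mathbf{x})\prod_{i=1}^d\Big(1-\frac{|x_i|}{L}\Big)_+d\mathbf{x}. \tag{13}
$$

Letting $L\to\infty$, dominated convergence gives $\int_{\mathbb{R}^d}K\ge0$. In polar coordinates this is (3). □

**Proof of Lemma 2:** Consider the operator $T$ on $H$ and its adjoint,

$$
Tf(h)=\int_h^1f(s)\,ds,\qquad T^*f(h)=h^{1-d}\int_0^hf(s)s^{d-1}\,ds. \tag{14}
$$

With respect to the measure $s^{d-1}ds$, the kernel of $T$ is $s^{1-d}\mathbf{1}_{\{h<s\}}$. Its squared norm is

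$$
\int_0^1s^{1-d}\int_0^sh^{d-1}\,dh\,ds=\frac1{2d},
$$

so $T$ is Hilbert-Schmidt and therefore compact. Differentiating the integral in $T^*f$ shows that $T^*$ is injective. By the spectral theorem for compact self-adjoint operators, $H$ has an orthogonal basis of eigenfunctions of $TT^*$, all with positive eigenvalues.

For $t>0$ and $y\in H$, the equation $y=t^2TT^*y$ says that $y$ is continuously differentiable on $(0,1]$, that $y(1)=0$, and that

$$
h^{d-1}y'(h)=-t^2\int_0^hy(s)s^{d-1}\,ds. \tag{15}
$$

The function $\psi(h)=\Omega_d(th)$ satisfies (15), by (2) and $\psi'(0)=0$. Thus $\varphi_j$ is an eigenfunction with eigenvalue $t_j^{-2}$. These eigenvalues are distinct, so the $\varphi_j$ are orthogonal.

Conversely, let $y$ be any eigenfunction, with eigenvalue $t^{-2}$. Both $y$ and $\psi$ solve (2) on $(0,1]$, so the weighted Wronskian

$$
W=h^{d-1}y'\psi-h^{d-1}y\psi'
$$

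is constant. Its first term tends to zero as $h\to0$, by (15). Its second term is $O(h^d|y(h)|)$, because $\psi'(h)=O(h)$. This tends to zero along some sequence $h\to0$, since $h^{d-1}|y(h)|$ is integrable near the origin and $1/h$ is not. Hence $W=0$, and $y$ is a nonzero multiple of $\psi$. Now $y(1)=0$ forces $t=t_j$ for some $j$. Every eigenfunction is thus a multiple of some $\varphi_j$, which proves completeness. □
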